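# Batch Stochastic Gradient Descent with Arbitrary Update Frequencies: Convergence for Generic Smooth Coercive Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch stochastic gradient descent updates only some components of the parameter vector at each step. Its convergence theory usually requires the components to be updated at comparable frequencies. We remove this requirement for generic objectives. We assume that the objective is radially unbounded with a Lipschitz gradient, that the noise is unbiased with variance growing at most like the objective, and that the step sizes of each component satisfy the Robbins–Monro conditions. Adaptive batches and bounded delays are allowed. After almost every perturbation from an explicit finite-dimensional family, the iterates converge almost surely to a critical point. The exceptional perturbations do not depend on the schedule. For a semialgebraic objective, a log-cosh penalty of any positive weight has the same effect.

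For generically perturbed $C^2$ objectives, the limit is a strict local minimum if the schedule is deterministic and the gradients are undelayed, i.i.d. Lipschitz samples with a density. For convex objectives, the function values converge to the minimum without any perturbation. In general the perturbation cannot be omitted, even when the gradient flow is globally exponentially stable.

## 1. Introduction

### 1.1 Problem Formulation

Suppose $J:\mathbb R^d\to\mathbb R$ is to be minimized from noisy measurements of $g:=\nabla J$. Consider the recursion

$$\theta_{t+1}=\theta_t+\alpha_t\circ[-g(\theta_t)+\xi_{t+1}],\tag{1}$$

where $\xi_{t+1}$ is the error, $\circ$ is the componentwise product, and $\alpha_t\in[0,\infty)^d$ is a vector of step sizes that may depend on the past.

Batch Stochastic Gradient Descent (BSGD) is the case in which $\alpha_t$ vanishes outside a batch $S(t)\subseteq[d]:=\{1,\dots,d\}$. The standard example uses *local clocks*:

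$$\alpha_{t,i}=\beta_{\nu_i(t)}\mathbf 1\{i\in S(t)\},\qquad \sum_n\beta_n=\infty,\qquad\sum_n\beta_n^2<\infty,\tag{2}$$

where $\nu_i(t)$ counts the updates of component $i$ up to and including time $t$.

**Question:** If we know only that each component is updated infinitely often, does $\theta_t$ converge, and to what?

### 1.2 Earlier Work

Gladyshev [1] proved convergence of stochastic approximation for passive vector fields by a supermartingale argument. Vidyasagar [2, 3] extended the argument to a class of exponentially stable fields. He stressed its division of labor: square-summable steps give stability, and a divergent sum of steps gives convergence. The lecture [2] also announces that BSGD converges for convex objectives when each component is updated infinitely often. We know of no published proof in that generality. The lecture notes that the objectives in deep learning are not convex.

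Arbitrary update frequencies are well understood for maximum-norm contractions and for certain order-preserving maps [4]. Gradient maps need not belong to either class. For them, the available theorems restrict the schedule:

- Tsitsiklis, Bertsekas and Athans [5] bound the time between updates of a component.
- Borkar [6] requires each component to receive a positive fraction of the updates.
- Karandikar and Vidyasagar [7] treat nonuniform selection as a bias in the gradient, which must be suitably small.
- The recent paper [8] dispenses with regular sweeps. It assumes summable gradient errors, and its condition ties the selection of a block to the times when that block's residual is large.

Results on avoiding saddle points likewise concern full updating [9], cyclic updating [10] or random sampling of components [11]. Without noise, arbitrary orders are classical for uniformly convex functions [12].

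There is a real obstruction. A long run of updates of one component imitates a line search, and Powell [13] showed that coordinate line searches can cycle away from all critical points.

### 1.3 Beyond Balanced Updating

The supermartingale argument gives $\sum_t\alpha_{t,i}\,g_i(\theta_t)^2<\infty$ for each $i$. Thus each partial derivative is small at some times, but these times may be different for different components.

We show that bounded iterates can fail to converge only if the restriction of $J$ to some coordinate slice has a continuum of critical points. Almost every perturbation in a simple family removes these continua from all slices at once. We then prove an inequality for coordinatewise descent on quadratic forms, with constants that do not depend on the schedule. It yields both avoidance of saddle points and a rate of convergence.

Section 2 states the results, which are combined in Theorem 5. Section 3 contains the proofs, Section 4 gives examples, and Section 5 lists open problems.

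## 2. Statements of Main Results

### 2.1 List of Assumptions

Vector norms are Euclidean and matrix norms are spectral. The variables $\theta_t,\alpha_t,\xi_t$ are adapted to a filtration $\{\mathcal F_t\}$, and $E_t:=E(\cdot\mid\mathcal F_t)$. For $A\subseteq[d]$ and $\phi\in\mathbb R^d$, let

$$Z(A,\phi):=\{\theta:\ g_i(\theta)=0\text{ for }i\in A,\quad\theta_i=\phi_i\text{ for }i\notin A\}.$$

This is the critical set of $J$ on the slice through $\phi$ in which the components in $A$ are free.

- **(J1)** $J$ is $C^1$, $J^*:=\inf J>-\infty$, and $g$ is $L$-Lipschitz.
- **(J2)** $J(\theta)\to\infty$ as $\|\theta\|\to\infty$.
- **(J3)** No set $Z(A,\phi)$ has a connected subset with more than one point.
- **(J4)** $J$ is $C^2$, and at each critical point all principal minors of $\nabla^2J$ are nonzero.
- **(S1)** $\sum_t\alpha_{t,i}^2<\infty$ a.s., for each $i$.
- **(S2)** $\sum_t\alpha_{t,i}=\infty$ a.s., for each $i$.

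With the local clocks (2), condition (S1) is automatic, and (S2) says exactly that each component is updated infinitely often.

Fix an integer $\tau\ge0$. Put $\Delta_t:=\theta_{t+1}-\theta_t$, with $\Delta_t:=0$ for $t<0$, and $D_t:=(\sum_{k=1}^\tau\|\Delta_{t-k}\|^2)^{1/2}$.

- **(N)** For some constant $\sigma$,
$$\|E_t\xi_{t+1}\|\le\sigma D_t,\qquad E_t\|\xi_{t+1}\|^2\le\sigma^2\,[1+J(\theta_t)-J^*+D_t^2].$$

For $\tau=0$ this is unbiased noise with the variance bound of [7]. It includes the variance bound of [2] when $J$ grows at least quadratically. A positive $\tau$ allows gradients to be evaluated at components that are up to $\tau$ steps old, because such a point lies within $\sqrt\tau D_t$ of $\theta_t$.

The last assumption is used only for saddle points.

- **(R)** The step sizes are deterministic, and $\xi_{t+1}=g(\theta_t)-G(\theta_t,X_{t+1})$. Here the $X_t$ are i.i.d. and independent of $\theta_0$, the function $G$ is measurable, $EG(\theta,X_1)=g(\theta)$, and every $G(\cdot,x)$ is $\Lambda$-Lipschitz. In addition, one of the following holds:
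  - (i) $G(\theta,X_1)$ has a density for every $\theta$;
  - (ii) $\theta_0$ has a density and all $\alpha_{t,i}\le1/(2\Lambda)$.

### 2.2 Preliminaries

We use four published results.

**(P1)** (Robbins–Siegmund [14].) Suppose nonnegative adapted processes satisfy $E_tV_{t+1}\le(1+a_t)V_t+b_t-c_t$, with $\sum(a_t+b_t)<\infty$ a.s. Then almost surely $V_t$ has a finite limit and $\sum c_t<\infty$.

**(P2)** (Stewart [15], Todd [16].) If $B$ has full column rank, then $\|(B^\top DB)^{-1}B^\top D\|$ is bounded over all positive diagonal matrices $D$. By transposing, selecting a basis of columns and taking limits, one obtains for every matrix $B$ a constant $\chi$ such that

$$\|DBw\|\le\chi\|B^\top DBw\|\quad\text{for all }w\text{ and all nonnegative diagonal }D.$$

**(P3)** (van den Dries–Miller [17].) Sets definable in the real field with exponentiation are finite unions of analytic cells. In particular, an infinite definable set contains a nonconstant analytic arc.

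**(P4)** (Ax [18].) Let $y_1,\dots,y_n$, $n\ge1$, be analytic functions on an interval, with no nontrivial rational linear combination constant. Then some $n+1$ of the functions $y_1,\dots,y_n,e^{y_1},\dots,e^{y_n}$ are algebraically independent over $\mathbb C$.

### 2.3 Theorem Statements

**Theorem 1.** *Suppose (J1), (J3) and (N) hold.*

1. *If (S1) holds, then almost surely either $\|\theta_t\|\to\infty$ or $\theta_t$ converges. Under (J2), it converges almost surely.*
2. *If (S2) also holds, then almost surely the limit, when it exists, is a critical point of $J$.*

**Theorem 2.** *Suppose (J1), (N), (S1) and (S2) hold. Suppose also that either*

- *(a) $J$ is convex and satisfies (J2), or*
- *(b) $J(\theta)=\sum_{j=1}^N\ell_j(\langle b_j,\theta\rangle)$, where each $\ell_j:\mathbb R\to\mathbb R$ is convex and bounded below, with a Lipschitz derivative.*

*Then $g(\theta_t)\to0$ and $J(\theta_t)\to J^*$ almost surely.*

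The next theorem shows how to secure (J3) and (J4).

**Theorem 3.** *Suppose $J_0$ satisfies (J1).*

1. *Let $m=d+1$, and for $c\in\mathbb R^{d\times m}$ define*
$$J_c(\theta):=J_0(\theta)+\sum_{i=1}^d\sum_{k=1}^mc_{ik}(\tanh\theta_i)^k.\tag{3}$$
*For Lebesgue-almost every $c$, the function $J_c$ satisfies (J3). If $J_0$ is $C^2$, then for almost every $c$ it also satisfies (J4).*
2. *If $J_0$ is semialgebraic, then for every $\lambda>0$ the function $J_0(\theta)+\lambda\sum_i\log\cosh\theta_i$ satisfies (J1), (J2) and (J3).*

To state a rate, divide time into *rounds*. Let $t_0=0$, and let $t_{k+1}$ be the first $t$ such that $\sum_{s=t_k}^{t-1}\alpha_{s,i}\ge1$ for every $i$. No upper bound is placed on these sums.

**Theorem 4.** *Suppose (J1), (S1) and (S2) hold. Let $\theta^*$ be a critical point near which $J$ is $C^2$, and let $H=\nabla^2J(\theta^*)$.*

1. *Suppose (R) holds, $H$ has a negative eigenvalue, and all principal minors of $H$ are nonzero. Then $P(\theta_t\to\theta^*)=0$.*
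2. *Suppose $H$ is positive definite, (N) holds with $\tau=0$, and the step sizes are given by (2) with $\beta_n=\gamma/(n+n_0)$, $\gamma>0$, $n_0\ge0$. There is $\rho<1$, depending only on $H$, such that almost surely on $\{\theta_t\to\theta^*\}$,*
$$\sup_{t\ge t_k}\|\theta_t-\theta^*\|=O(q^k)\quad\text{for every }q>\max\{\rho,e^{-1/(2\gamma)}\}.$$

Combining these statements gives the main result.

**Theorem 5.** *Suppose $J_0$ satisfies (J1) and (J2). There is a null set $\mathcal E\subset\mathbb R^{d\times m}$, depending only on $J_0$, with the following property. Let $c\notin\mathcal E$, and apply (1) to $J_c$ with any errors satisfying (N).*

1. *If (S1) holds, then $\theta_t$ converges almost surely.*
2. *If (S2) also holds, then the limit is almost surely a critical point of $J_c$.*
3. *If moreover $J_0$ is $C^2$ and (R) holds, then the limit is almost surely a local minimum of $J_c$ with a positive definite Hessian.*

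### 2.4 Discussion of the Theorems

Theorem 1 has a division of labor like Gladyshev's. Here square-summability already makes bounded iterates converge, and divergence of the sums identifies the limit.

No relation between the step sizes of different components is assumed. Thus (1) also covers gradient schemes with several time scales whose order changes infinitely often.

Theorem 2(b) includes overparametrized least squares and logistic regression. The infimum need not be attained, and the iterates need not be bounded. Theorem 2 does not assert that the iterates converge.

Theorem 5 concerns the perturbed objective. The perturbation and its gradient are uniformly $O(\|c\|)$, and $c$ can be drawn from an arbitrarily small ball. One draw serves for all schedules, including schedules chosen with knowledge of $c$.

Under full updating, $k\sim\gamma\log t_k$. For large $\gamma$, Theorem 4(2) then gives the familiar bound $t^{-1/2+o(1)}$. The same exponent per round holds under every schedule.

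## 3. Proofs of the Theorems

### 3.1 The Supermartingale Step

**Lemma 1.** *Under (J1), (N) and (S1), the following hold almost surely.*

1. *$J(\theta_t)$ converges, $g(\theta_t)$ is bounded, and $\Delta_t\to0$.*
2. *$\sum_t\alpha_{t,i}\,g_i(\theta_t)^2<\infty$ for each $i$.*
3. *Fix $i$ and $r>0$. If $u_k\to\infty$, $v_k\ge u_k$, and $|g_i(\theta_t)|\ge r$ for $u_k\le t<v_k$, then*
$$\max_{u_k\le t\le v_k}|\theta_{t,i}-\theta_{u_k,i}|\to0.$$

*Proof.* Normalize $J^*=0$. Then (J1) gives $\|g\|^2\le2LJ$. Define

$$V_t:=J(\theta_t)+\sum_{k=1}^\tau(\tau+1-k)\|\Delta_{t-k}\|^2\ \ge\ J(\theta_t)+D_t^2.$$

Since $g$ is Lipschitz,

$$V_{t+1}\le V_t+\langle g(\theta_t),\Delta_t\rangle+(\tau+L/2)\|\Delta_t\|^2-D_t^2.$$

By (N), the bias contributes at most

$$\sigma\|\alpha_t\|\,\|g(\theta_t)\|D_t\le\sigma^2L\|\alpha_t\|^2V_t+D_t^2/2$$

to the conditional mean of the inner product. Also, $E_t\|\Delta_t\|^2$ is at most a constant times $\|\alpha_t\|^2(1+V_t)$. Hence, for a constant $C$,

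$$E_tV_{t+1}\le V_t+C\|\alpha_t\|^2(1+V_t)-\sum_i\alpha_{t,i}\,g_i(\theta_t)^2-D_t^2/2.$$

By (P1), $V_t$ converges, assertion 2 holds, and $\sum D_t^2<\infty$. Thus $J(\theta_t)$ converges and $g(\theta_t)$ is bounded.

The series $\sum\alpha_t\circ E_t\xi_{t+1}$ converges absolutely by Cauchy–Schwarz. The series $\sum\alpha_t\circ(\xi_{t+1}-E_t\xi_{t+1})$ converges because its conditional variances are summable. Therefore $\sum\alpha_t\circ\xi_{t+1}$ converges, and $\Delta_t\to0$.

In assertion 3, the drift contributes at most $r^{-1}\sum_{t\ge u_k}\alpha_{t,i}g_i(\theta_t)^2$, which tends to zero. The error terms contribute a block of a convergent series, which also tends to zero. ∎

### 3.2 Proof of Theorem 1

Fix a sample path on which Lemma 1 holds and $\|\theta_t\|\not\to\infty$. Its set $\Omega$ of limit points is nonempty. Choose $x\in\Omega$ for which $I:=\{i:g_i(x)\ne0\}$ has the largest cardinality, and put $A:=[d]\setminus I$.

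Suppose $\theta_t\not\to x$. Choose a closed ball $U$ centered at $x$ so small that $\theta_t\notin U$ infinitely often and each $|g_i|$, $i\in I$, is bounded away from zero on $U$. By the choice of $x$,

$$g_i=0\text{ on }\Omega\cap U\quad\text{for all }i\in A.\tag{4}$$

Take $u_k\to\infty$ with $\theta_{u_k}\to x$. Let $v_k$ be the first later time at which the iterate is outside $U$. Along a subsequence, the sets $\{\theta_t:u_k\le t<v_k\}$ converge in the Hausdorff metric to a compact set $\Gamma\subseteq\Omega\cap U$.

Because $\Delta_t\to0$, the set $\Gamma$ is connected, and it contains both $x$ and a point of $\partial U$. By Lemma 1(3), the components in $I$ are constant on $\Gamma$. Together with (4), this gives $\Gamma\subseteq Z(A,x)$, contrary to (J3). Thus $\theta_t\to x$.

Under (J2), the iterates are bounded because $J(\theta_t)$ converges. Finally, if $g_i(x)\ne0$, then Lemma 1(2) forces $\sum_t\alpha_{t,i}<\infty$, which (S2) excludes. ∎

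### 3.3 Proof of Theorem 2

We apply a similar argument to the bounded sequence $g(\theta_t)$. Choose a limit point $\bar g$ whose support $I$ has the largest cardinality. Suppose $I\ne\emptyset$, and put $A:=[d]\setminus I$ and $r:=\frac12\min_{i\in I}|\bar g_i|$.

By Lemma 1(2) and (S2), $\|g(\theta_t)-\bar g\|>r$ infinitely often. Choose $u_k\to\infty$ with $g(\theta_{u_k})\to\bar g$, and let $v_k$ be the first later time at which this inequality holds. Along a subsequence, $g(\theta_{v_k})\to g'$ with $\|g'-\bar g\|=r$. The support of $g'$ contains $I$, so it equals $I$.

Let $\phi_k$ agree with $\theta_{u_k}$ on $I$ and with $\theta_{v_k}$ on $A$. By Lemma 1(3), $\phi_k-\theta_{v_k}\to0$. Put $w_k:=\phi_k-\theta_{u_k}$ and $y_k:=g(\phi_k)-g(\theta_{u_k})$. Then $w_k$ is supported on $A$, and

$$\|y_k\|\to r,\qquad (y_k)_A\to0.\tag{5}$$

In case (a), $w_k$ is bounded. The standard inequality for convex functions with a Lipschitz gradient gives $\|y_k\|^2\le L\langle y_k,w_k\rangle\to0$. This contradicts (5).

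In case (b), let $B$ have rows $b_j^\top$. Each $\ell_j'$ is nondecreasing, so $y_k=B^\top D^{(k)}Bw_k$ for a nonnegative diagonal matrix $D^{(k)}$. Applying (P2) to the columns of $B$ indexed by $A$ gives $\|y_k\|\le\chi\|B\|\,\|(y_k)_A\|$. This also contradicts (5).

Hence $g(\theta_t)\to0$. In case (a), the iterates are bounded and every limit point is a minimizer, so $J(\theta_t)\to J^*$.

In case (b), take a subsequence along which each $\langle b_j,\theta_t\rangle$ has a limit $s_j\in[-\infty,\infty]$. If $s_j$ is infinite, then boundedness of the loss and convexity imply that $\ell_j(\langle b_j,\theta_t\rangle)\to\inf\ell_j$ and $\ell_j'(\langle b_j,\theta_t\rangle)\to0$. Let $F$ index the finite limits. Then $\sum_{j\in F}\ell_j'(s_j)b_j=0$. Pairing this identity with $\theta_t$ and taking limits gives $\sum_{j\in F}\ell_j'(s_j)s_j=0$. So for every $\phi$,

$$J(\phi)\ge\sum_{j\notin F}\inf\ell_j+\sum_{j\in F}\big[\ell_j(s_j)+\ell_j'(s_j)(\langle b_j,\phi\rangle-s_j)\big]=\lim_tJ(\theta_t).\qquad∎$$

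### 3.4 Proof of Theorem 3

**Part 1.** The use of a finite-dimensional family to express "almost every function" follows [19]. In the coordinates $z_i=\tanh\theta_i$,

$$\frac{\partial J_c}{\partial\theta_i}=(1-z_i^2)\,[p_i(z_i)-F_i(z)],$$

where

$$p_i(s):=\sum_{k=1}^mkc_{ik}s^{k-1},\qquad F_i(z):=-\frac{1}{1-z_i^2}\frac{\partial J_0}{\partial\theta_i}.$$

The map $F$ is locally Lipschitz on $(-1,1)^d$. We identify $c$ with the tuple $p=(p_1,\dots,p_d)$ of polynomials of degree less than $m$.

Suppose some $Z(A,\phi)$ has a connected subset with more than one point. On that subset, some coordinate $z_j$ with $j\in A$ takes an interval of values. We can therefore choose points $z^1,\dots,z^m$ in it whose $j$-th coordinates are distinct *rational* numbers.

Record the set $A$, the index $j$, and these rationals. For each $i\in A$, also record which of the numbers $z_i^1,\dots,z_i^m$ coincide. There are countably many possible records, so it suffices to show that each one arises only for a null set of $p$.

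Fix a record, and let $n_i$ be the number of distinct values among $z_i^1,\dots,z_i^m$. Thus $n_j=m$. The points share their coordinates outside $A$, and their $j$-th coordinates are fixed. So the possible configurations form an open set of dimension

$$d-|A|+\sum_{i\in A\setminus\{j\}}n_i.$$

For $i\in A$, the equations $p_i(z_i^l)=F_i(z^l)$ prescribe $p_i$ at $n_i$ distinct nodes. Keep one equation per node. Then $p_i$ is the Lagrange interpolant plus a multiple of the polynomial vanishing at those nodes, which leaves $m-n_i$ free coefficients. For $i\notin A$, all $m$ coefficients are free.

Thus $p$ lies in the image of a locally Lipschitz map on an open set of dimension

$$d-|A|+\sum_{i\in A\setminus\{j\}}n_i+\sum_{i\in A}(m-n_i)+(d-|A|)m=dm+d-|A|-m<dm.$$

This image is null, which proves the assertion about (J3).

Now let $J_0$ be $C^2$. A point $z$ is critical exactly when

$$p_i(s)=F_i(z)+(s-z_i)r_i(s),\qquad i\in[d],\tag{6}$$

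for polynomials $r_i$ of degree less than $m-1$. At such a point, the Hessian of $J_c$ is

$$\operatorname{diag}(1-z_i^2)\,\big[\operatorname{diag}(r_i(z_i))-F'(z)\big]\operatorname{diag}(1-z_i^2),$$

where $F'$ is the Jacobian. For fixed $z$, each principal minor is a nonzero polynomial in the coefficients of $r$. By Fubini's theorem, the pairs $(z,r)$ for which some minor vanishes form a null subset of $\mathbb R^{dm}$. The map $(z,r)\mapsto p$ in (6) is locally Lipschitz between spaces of equal dimension, so the image of that set is null. This proves the assertion about (J4).

**Part 2.** Conditions (J1) and (J2) are immediate. We show that every $Z(A,\phi)$ is finite. On this set,

$$\partial_iJ_0(\theta)+\lambda\tanh\theta_i=0,\quad\text{and hence}\quad e^{2\theta_i}=\frac{\lambda-\partial_iJ_0(\theta)}{\lambda+\partial_iJ_0(\theta)},\qquad i\in A.\tag{7}$$

The set is definable in the real exponential field. If it is infinite, then by (P3) it contains a nonconstant analytic arc $\theta(s)$, $|s|<1$.

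Choose $I\subseteq A$ so that the functions $\theta_i(s)-\theta_i(0)$, $i\in I$, form a basis of the rational span of all $d$ such functions. Put $n:=|I|\ge1$. The arc then lies in an affine subspace of dimension $n$.

Since $\nabla J_0$ is semialgebraic, (7) places the arc $(2\theta_i(s),e^{2\theta_i(s)})_{i\in I}$ in a semialgebraic set of dimension at most $n$. Any $n+1$ coordinates satisfy a nontrivial polynomial relation on such a set. This contradicts (P4). ∎

### 3.5 An Inequality for Coordinatewise Descent

Theorem 4 requires us to control linearization errors, even when they act on one component for an arbitrarily long time. We do this by allowing a component to move in either direction while its partial derivative is small.

Call a continuous, piecewise linear path $x(\cdot)$ an *$\epsilon$-descent path* for a function $Q$ if, for every $i$ and almost every $s$,

$$|\partial_iQ(x(s))|>\epsilon\quad\Longrightarrow\quad\dot x_i(s)\,\partial_iQ(x(s))\le0.$$

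**Lemma 2.** *Let $H$ be symmetric, with all principal minors nonzero. There are constants $a,K>0$ such that, for every quadratic function $Q$ with Hessian $H$, every $\epsilon>0$, and every $\epsilon$-descent path from $y$ to $y'$,*

$$Q(y')-Q(y)\le K\epsilon^2-a\|y'-y\|^2.\tag{8}$$

For positive definite forms without errors, related estimates appear in the work of Kirchheim, Kopecká and Müller on products of projections [20]. Here $H$ may be indefinite, and the error term is independent of the length of the path.

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $a_1,K_1$ work for all principal submatrices of order $d-1$. By a translation, assume $Q(x)=\frac12x^\top Hx$. Put $h:=\|H\|$. Choose $\kappa>0$ with $\max_i|(Hx)_i|\ge2\kappa\|x\|$ for all $x$. Then choose $\lambda\in(0,1)$ and $R$ such that

$$\lambda h\le\kappa,\qquad\lambda(2K_1h^2+a_1)\le\kappa,\qquad\kappa R>1,\qquad a_1\lambda^2R^2\ge4K_1.$$

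*Step 1: Paths that stay near their starting point.* Suppose $\|y\|\ge R\epsilon$ and the path stays within distance $\lambda\|y\|$ of $y$. For some $i$, the derivative $\partial_iQ$ has constant sign on this ball, and magnitude at least $\kappa\|y\|>\epsilon$. So component $i$ moves monotonically downhill. Put $\delta:=|y_i'-y_i|\le\lambda\|y\|$.

Project the path onto the hyperplane $\{x_i=y_i\}$, and call the new endpoint $y''$. The projection moves each point by at most $\delta$. The projected path is therefore an $(\epsilon+h\delta)$-descent path for the restriction of $Q$. By induction,

$$Q(y'')-Q(y)\le K_1(\epsilon+h\delta)^2-a_1\|y''-y\|^2.$$

The segment from $y''$ to $y'$ lies in the ball, so

$$Q(y')-Q(y'')\le-\kappa\|y\|\delta\le-(\kappa/\lambda)\delta^2.$$

Adding these inequalities and using the choice of $\lambda$ gives

$$Q(y')-Q(y)\le2K_1\epsilon^2-a_1\|y'-y\|^2.\tag{9}$$

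*Step 2: Paths in $\{\|x\|\ge R\epsilon\}$.* Cut the path at $y=y_0,y_1,\dots,y_n=y'$, where $y_{k+1}$ is the first later point at distance $\lambda\|y_k\|$ from $y_k$. The last piece may end sooner. Put $d_k:=\|y_{k+1}-y_k\|$.

For every piece except possibly the last, $2K_1\epsilon^2\le a_1d_k^2/2$. Summing (9) gives

$$Q(y')-Q(y)\le2K_1\epsilon^2-\frac{a_1}2\sum_kd_k^2.$$

If $n=1$, then $\|y'-y\|=d_0$. If $n\ge2$, then

$$\|y'-y\|\le\|y_0\|+\|y_{n-2}\|+d_{n-2}+d_{n-1}\le\frac4\lambda\max_kd_k.$$

So these paths satisfy (8) with $a=a_1\lambda^2/32$.

*Step 3: General paths.* Split the path at its first and last visits to $\{\|x\|\le R\epsilon\}$. Step 2 applies to the two outer parts when they are nontrivial. Across the middle part, $Q$ changes by at most $hR^2\epsilon^2$ and the displacement is at most $2R\epsilon$. Thus that part also satisfies (8), with a larger $K$. Add the three inequalities and use $\|u+v+w\|^2\le3(\|u\|^2+\|v\|^2+\|w\|^2)$. ∎

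**Lemma 3.** *Let $H$ be as in Lemma 2, and let $Q(x)=\frac12x^\top Hx$. There are $a,K>0$, depending only on $H$, with the following property. Suppose*

$$x_{t+1}=x_t-\alpha_t\circ(Hx_t+e_t)+w_{t+1},\qquad u\le t<v,$$

*and $\eta$ bounds the norms of $e_t$, $\alpha_t\circ(Hx_t+e_t)$ and $w_{u+1}+\dots+w_{t+1}$ for all these $t$. Then*

$$Q(x_v)\le Q(x_u)-a\|x_v-x_u\|^2+K\eta(\eta+\|x_v\|).\tag{10}$$

*Proof.* We may assume $\eta>0$. Put $\tilde x_t:=x_t-\sum_{s=u+1}^tw_s$, and interpolate linearly. The segment starting at $\tilde x_t$ has direction $-\alpha_t\circ(Hx_t+e_t)$. Every point $y$ on it satisfies

$$\|Hy-(Hx_t+e_t)\|\le(1+2\|H\|)\eta.$$

Hence the interpolation is a $(1+2\|H\|)\eta$-descent path. Apply Lemma 2, together with

$$Q(x_v)-Q(\tilde x_v)\le\|H\|\eta(\|x_v\|+\eta),\qquad\|\tilde x_v-x_u\|^2\ge\tfrac12\|x_v-x_u\|^2-\eta^2.\qquad∎$$

### 3.6 Proof of Theorem 4

Take $\theta^*=0$, and let $Q,a,K$ be as in Lemma 3.

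**Part 1.** We compare two trajectories driven by the same samples. Comparing two nearby trajectories is also the device used for gradient descent in [21].

Choose a unit vector $n$ with $Q(n)<0$, and put $b:=\min\{a/4,-Q(n)\}$. Choose $\eta_0\in(0,1]$ with $4K\eta_0\le b/2$. Let $U$ be a ball about $0$ on which $\|\nabla^2J-H\|\le\eta_0/2$. Take $T$ so large that $2\Lambda\|\alpha_t\|\le\eta_0$ for all $t\ge T$.

Let $\mathcal A_T(x)$ be the event that the trajectory started from $x$ at time $T$ stays in $U$ and converges to $0$. We claim that, for all $x$ and all $s>0$,

$$P\big(\mathcal A_T(x)\cap\mathcal A_T(x+sn)\big)\le p_T:=\frac{64\Lambda^2}{\eta_0^2}\sum_{t\ge T}\|\alpha_t\|^2.\tag{11}$$

Let $\theta_t,\theta_t'$ be the two trajectories, and put $\delta_t:=\theta_t'-\theta_t$. Then $\delta_t$ obeys the recursion of Lemma 3 with

$$e_t=g(\theta_t')-g(\theta_t)-H\delta_t,\qquad w_{t+1}=\alpha_t\circ(\xi_{t+1}'-\xi_{t+1}).$$

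Each step multiplies $\|\delta_t\|$ by a factor in $[1/2,3/2]$. Put $T_0:=T$ and $r_k:=\|\delta_{T_k}\|$, where $T_{k+1}$ is the first time after $T_k$ with $\|\delta_t\|\ge2r_k$, possibly infinite.

For $T_k\le t<T_{k+1}$, define $M_{t+1}-M_t:=w_{t+1}/r_k$, with $M_T=0$. This is a martingale whose increments have norm at most $4\Lambda\|\alpha_t\|$. By the maximal inequality, $\sup_t\|M_t\|\le\eta_0/2$ except with probability at most $p_T$.

Suppose that this bound holds and that both trajectories stay in $U$. On the $k$-th interval, Lemma 3 applies with $\eta=\eta_0r_k$, and $\|\delta_t\|\le3r_k$. Therefore

$$Q(\delta_t)\le Q(\delta_{T_k})-a\|\delta_t-\delta_{T_k}\|^2+\tfrac12br_k^2,\qquad T_k\le t\le T_{k+1}.\tag{12}$$

We show by induction that $Q(\delta_{T_k})\le-br_k^2$ whenever $T_k$ is finite. This holds for $k=0$. If it holds for $k$, then (12) and $\|\delta_{T_{k+1}}-\delta_{T_k}\|\ge r_{k+1}/2$ give it for $k+1$.

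It now follows from (12) that $Q(\delta_t)\le-bs^2/2$ for all $t\ge T$. So the two trajectories cannot both converge to $0$. This proves (11).

For fixed samples, let $W\subseteq U$ be the set of $x$ for which $\mathcal A_T(x)$ occurs. Translation is continuous in $L^1$. Hence, for every Borel set $B\subseteq U$,

$$\operatorname{vol}(B\cap W\cap(W-sn))\to\operatorname{vol}(B\cap W)\quad\text{as }s\downarrow0.$$

Taking expectations and using (11), we obtain $\int_BP(\mathcal A_T(x))\,dx\le p_T\operatorname{vol}(B)$. Thus $P(\mathcal A_T(x))\le p_T$ for almost every $x$.

The actual iterate $\theta_T$ has a density for all large $T$. Under (R)(i), the components updated at a given step have a conditional density given the past. By induction, the components updated so far have a joint density, and eventually these are all the components. Under (R)(ii), each update map is bi-Lipschitz for a fixed sample, so it preserves absolute continuity.

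Since $\theta_T$ is independent of the later samples,

$$P(\theta_t\to0)=\lim_{T\to\infty}P(\theta_t\to0,\ \theta_t\in U\text{ for all }t\ge T)\le\lim_{T\to\infty}p_T=0.$$

**Part 2.** Fix $p\in(0,1/2)$. Since $\sum_nn^{2p}\beta_n^2<\infty$ and $J(\theta_t)$ is bounded, the martingale series $\sum_t\nu_i(t)^p\alpha_{t,i}\xi_{t+1,i}$ converges almost surely. For $k\ge1$, the definition of a round gives $\gamma(1+\log\nu_i(t_k))\ge k$. Summation by parts therefore yields

$$\omega_k:=\sup_{v>u\ge t_k}\Big\|\sum_{t=u}^{v-1}\alpha_t\circ\xi_{t+1}\Big\|=O(e^{-pk/\gamma}).\tag{13}$$

Fix a path on which (13) holds and $\theta_t\to0$. For the round $[u,v]=[t_k,t_{k+1}]$, put

$$Q_k:=Q(\theta_u),\qquad R_k:=\max_{u\le t\le v}\|\theta_t\|,\qquad d_k:=\max_{u\le t\le v}\|\theta_t-\theta_u\|.$$

We have $g(\theta)=H\theta+o(\|\theta\|)$ and $\alpha_t\to0$. So Lemma 3 applies on every subinterval of the round, with $\eta_k=o(R_k)+\omega_k$. Put $N_k:=\eta_k(\eta_k+R_k)$. For each fixed $\epsilon>0$, we have $N_k\le\epsilon R_k^2+O(\omega_k^2)$ for large $k$.

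By (10), $Q(\theta_t)\le Q_k+KN_k$ throughout the round. Since $H$ is positive definite, it follows that

$$R_k^2=O(Q_k+\omega_k^2),\qquad N_k\le\epsilon Q_k+O(\omega_k^2)\quad\text{for each fixed }\epsilon>0.\tag{14}$$

Apply (10) before and after a time at which $d_k$ is attained. This gives

$$Q_{k+1}\le Q_k-ad_k^2+2KN_k.\tag{15}$$

Let $s_i\ge1$ be the sum of the step sizes of component $i$ in the round. Summing its recursion gives

$$s_i|(H\theta_u)_i|\le d_k+\eta_k+s_i(\|H\|d_k+\eta_k).$$

After division by $s_i$, this implies $Q_k\le C(d_k^2+N_k)$, where $C\ge a$ depends only on $H$. Combining this with (14) and (15), we obtain

$$Q_{k+1}\le\Big(1-\frac a{2C}\Big)Q_k+O(\omega_k^2).$$

Set $\rho^2:=1-a/(2C)$. The conclusion follows from (13) and (14), on letting $p$ increase to $1/2$ along a sequence. ∎

### 3.7 Proof of Theorem 5

The perturbation (3) is bounded and has a Lipschitz gradient, so $J_c$ satisfies (J1) and (J2). Let $\mathcal E$ be the exceptional set in Theorem 3(1). Assertions 1 and 2 follow from Theorem 1.

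In assertion 3, (J4) holds. The critical points are therefore isolated, and hence countable. At each of them the Hessian is either positive definite or has a negative eigenvalue. By Theorem 4(1), each point of the second kind is the limit with probability zero. ∎

## 4. Examples

All three examples are noise-free.

**Example 1 (Exponential stability is not enough).** This example adapts Powell's cycle [13]. On $\mathbb R^3$, let

$$Q(x):=-(x_1x_2+x_2x_3+x_3x_1),\qquad J(x):=\|x\|^2\,\psi\big(Q(x)/\|x\|^2\big),\qquad J(0):=0.$$

Here $\psi$ is positive, $C^2$ and piecewise polynomial, with $\psi(s)=s$ for $s\ge1/4$.

The function $J$ is semialgebraic and homogeneous of degree two, and it satisfies (J1) and (J2). Moreover, $\langle x,\nabla J(x)\rangle=2J(x)\ge\kappa\|x\|^2$ for some $\kappa>0$. So $-\nabla J$ is passive in Gladyshev's sense, and its flow is globally exponentially stable.

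Use local clocks with $\beta_n\le1/12$. Consider a point

$$(-1-e_0,\ 1+e_1,\ -1-e_2),\qquad0<e_0\le0.02,\qquad\frac{e_1}{e_0},\frac{e_2}{e_1}\in\Big[\frac14,\frac12\Big].$$

Update only the first component, until it first reaches or exceeds $1+e_2/4$. Where $J=Q$, each update increases this component by $\beta_n(e_1-e_2)\le e_2/4$. Along the resulting run, $Q>0.98$ and $\|x\|^2<3.2$, so indeed $J=Q$ nearby.

The run ends after finitely many steps at $(1+e_3,1+e_1,-1-e_2)$, with $e_3/e_2\in[1/4,1/2]$. The symmetry $x\mapsto-(x_2,x_3,x_1)$ of $J$ takes this point to one of the original form. We can therefore repeat the construction with components $2,3,1,\dots$ in turn. Every component is updated infinitely often, yet $J(\theta_t)>0.98$ forever, while the only critical point is $0$.

Thus (J3) cannot be dropped from Theorem 1, and the set $\mathcal E$ in Theorem 5 can be nonempty. Also, $J_0:=J-\lambda\|x\|^2$ is semialgebraic and satisfies (J1) for small $\lambda>0$. So ordinary weight decay cannot replace the log-cosh penalty in Theorem 3(2).

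**Example 2 (Adaptive batches can converge to a saddle point).** Let $J(x)=\frac12(x_1^2+x_2^2)+2x_1x_2$ near $[0,1]^2$. The principal minors of its Hessian are $1,1,-3$. Start anywhere in $(0,1)^2$, and always update a largest component, using local clocks with $\beta_n<1/3$.

Each update multiplies that component by a factor in $[1-3\beta_n,1-\beta_n]$. A component that is updated infinitely often tends to zero, which forces the other to be updated infinitely often too. Hence $\theta_t\to0$ from an open set of initial points. Theorem 4(1) therefore does not extend to schedules that observe the iterates.

**Example 3 (The role of local clocks).** Let $J(\theta)=\frac12\|\theta\|^2$, and use the common step size $1/(t+2)$. If component 1 is updated only at the times $2^k$, then $\theta_{t,1}$ converges to a nonzero multiple of $\theta_{0,1}$. With a common clock, infinitely many updates do not suffice, and (S2) must be required explicitly.

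## 5. Future Work

Three questions remain open here.

1. The constants in Lemma 2 deteriorate at each step of the induction. What is the best dependence of $\rho$ on the dimension and on $H$?
2. Theorem 3(2) covers semialgebraic losses. Is there an explicit penalty that ensures (J3) for all networks with sigmoid or softmax units?
3. Theorem 4(1) uses i.i.d. Lipschitz samples and no delays. Does it hold, for deterministic schedules, under general nondegenerate martingale noise and bounded delays?
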